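# Fairness Without Demographics Requires Leveling Down

Claude

*Autonomous unpublished manuscript*

## Abstract

When users abandon a model that serves them badly, retraining on those who remain can amplify disparities between latent groups. How much amplification is unavoidable for a learner that never sees group labels? In this paper, we first bound the risk of every group at every round of empirical risk minimization (ERM), for any task and any continuous decreasing retention function. We then prove a matching lower bound. Among learners that retrain from current data and never withhold service, none has a better worst-case guarantee than ERM, and this includes distributionally robust optimization (DRO).

For the standard retention functions that guarantee is infinite, and it becomes finite only if the learner deliberately fails on queries it could answer perfectly. Suppose that some model has risk $\epsilon$ on all groups and that each group supplies a $\beta$ fraction of new users. Then ERM with uniformly random refusals keeps every group's risk below $e\epsilon/\beta$ forever, and it attains the exact optimal tradeoff between refusals and disparity. When group distributions drift and retention is linear, it is exactly minimax optimal among all learners.

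## 1. Introduction

Consider an autocomplete service where one tenth of new users write in a minority dialect, and where some model errs at a small rate $\epsilon$ on every group. A model fit to the first cohort has average error at most $\epsilon$, so its minority error is at most $10\epsilon$. Now let users quit in proportion to their error rate, and let the service retrain on whoever stays. Hashimoto et al. (2018) showed that this loop can make a fair model unfair. They called the effect *disparity amplification* and proposed DRO as a remedy that needs no demographic labels.

We ask what is the best promise such a service can make to its minority. If it retrains from scratch and always answers, it cannot promise any constant multiple of $\epsilon$, whatever its training objective. If it runs ERM and discards a random $10\epsilon$ fraction of its answers, it can promise $26\epsilon$ for all time. The discarded answers help nobody in the round where they are discarded. They matter because a nearly perfect service retains its best-served group almost indefinitely, and that group then dominates the training data.

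We first prove an inequality that holds along every trajectory of repeated risk minimization and limits how far any group's risk can rise (Section 3). We then show that no retraining rule improves on this limit, and determine what random refusals buy, both for fixed and for drifting groups (Section 4).

### 1.1. Fairness and Leveling Down in Machine Learning

To *level down* is to make some people worse off, and none better off, for the sake of equality. Parfit (1997) posed it as an objection to egalitarianism. Zietlow et al. (2022) and Mittelstadt et al. (2023) criticize fair classifiers on the same ground. Minimizing the worst group's risk, in the spirit of Rawls (2001), is usually thought to avoid the objection. We show that this very objective calls for leveling down in each round once groups are hidden and users can leave.

For a single round, Martinez et al. (2021) and Duchi et al. (2023) minimize the worst risk over subpopulations of a given size. The closest negative result is that of Hu et al. (2018): under zero-one loss, $f$-divergence DRO offers nothing over ERM. Randomized classifiers escape that result (Zhai et al., 2021). Our lower bound concerns whole trajectories and covers randomized models and arbitrary objectives.

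In the repeated setting, Hashimoto et al. (2018, Section 4.4) prove that groups stay large provided that the robust risk stays small in every round. Our results are consistent with this conditional statement, but we assume only that a good model exists. Zhang et al. (2019) give conditions under which disparity between two groups grows monotonically. Raab et al. (2024) steer participation using a model of how it responds. Jin et al. (2024) design convergent fairness penalties, including one without demographics. To our knowledge, no earlier work determines the worst-case amplification or gives a lower bound for all blind retraining rules.

Our upper bound builds on two existing ideas. Dean et al. (2024) use a potential function for risk-reducing learners in a related participation model. The conjugate form of our potential comes from reweighting methods in robust estimation (Geman & Reynolds, 1992; Black & Rangarajan, 1996), where bounding residuals away from zero is a familiar way to keep weights finite. We let the potential vary with time, which makes the bound sharp from the initial population.

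## 2. Problem setup

We use the model of Hashimoto et al. (2018) and add the option to refuse a query.

**Tasks and populations:** A task consists of a query space $\mathcal Z$, a model class $\Theta$, and a loss $\ell(\theta;z)\in[0,\Lambda]$. Group $k\in[K]$ has query distribution $P_k$ and arrival rate $b_k$. Write $B=\sum_k b_k$ and $\beta_k=b_k/B$. For $\epsilon>0$ and $\beta\in(0,1/2]$, an *$(\epsilon,\beta)$-population* has $\beta_k\ge\beta$ for all $k$ and admits a model with $\max_k \mathbb E_{P_k}\ell(\theta;Z)\le\epsilon$.

**Services:** The learner may randomize over models, and may refuse any query at the maximal loss $\Lambda$. A *service* is therefore a function $g:\mathcal Z\to[0,\Lambda]$ with $g\ge \mathbb E_{\theta\sim\pi}\ell(\theta;\cdot)$ for some distribution $\pi$ on $\Theta$.

**Retention:** The retention function $\nu:[0,\infty)\to[0,1]$ is continuous and nonincreasing, with $\nu(x)<1$ for $x>0$. The standard examples are $(1-x)_+$ and $e^{-x}$. The expected lifetime of a user at risk $x$ is
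$$\tau(x)=\frac1{1-\nu(x)} .$$

**Definition 1 (Dynamics).** Let $\lambda_k^{(0)}=b_k$ and $\alpha_k^{(t)}=\lambda_k^{(t)}/\sum_l\lambda_l^{(t)}$. In round $t$ the learner receives $\mathrm{Pois}(\sum_k\lambda_k^{(t)})$ independent samples from $\sum_k\alpha_k^{(t)}P_k$, without group labels, and deploys a service $g^{(t)}$. Then
$$\mathcal R_k^{(t)}=\mathbb E_{P_k}g^{(t)}(Z),\qquad \lambda_k^{(t+1)}=\lambda_k^{(t)}\nu(\mathcal R_k^{(t)})+b_k .$$

An *$m$-bit learner* may use the round number, the current sample, and randomness, and may carry $m$ bits from one round to the next. It may know everything except the distributions $P_k$. Repeated ERM and repeated DRO have $m=0$, even with a time-varying or data-dependent radius.

**Definition 2 (Leveling down).** A query is *uncontested* if every model has zero loss on it. A learner *levels down by at most $\rho$* if it always has $g^{(t)}(z)\le\rho$ on uncontested queries.

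A learner that never refuses has $\rho=0$. For $0\le\rho\le\Lambda$, let $\mathrm{ERM}_\rho$ fit ERM and refuse each query independently with probability $\rho/\Lambda$. It levels down by at most $\rho$. Its *population version* minimizes the risk under $\sum_k\alpha^{(t)}_kP_k$, and we assume a minimizer exists.

## 3. Disparity amplification

### 3.1. Motivating example

Take $\nu(x)=(1-x)_+$ and two groups with arrival shares $1-\beta$ and $\beta$. Suppose the achievable risks form the convex curve
$$\mathcal R_1^{1-\beta}\mathcal R_2^{\beta}=\epsilon$$
inside the unit square. Deploying any point of this curve leads to the user counts $\lambda_k=b_k/\mathcal R_k$. This vector is normal to the curve at that point, so retraining returns the same model.

Every point is thus a fixed point, from the fair one $(\epsilon,\epsilon)$ to the one with $\mathcal R_2=1$. The unfair end requires the majority's risk to be far below $\epsilon$. This suggests that a floor on all risks could act as a ceiling on all risks.

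### 3.2. Limits on disparity amplification

The next result makes this precise. It requires only that each update be no worse than its predecessor on the current users, up to an error $\xi$.

**Proposition 1.** *Let $r>0$ and $\xi\ge0$. Suppose that $\sum_k\beta_k\mathcal R_k^{(0)}\le r$, and that for $1\le t\le T$,*
$$\sum_k\alpha_k^{(t)}\mathcal R_k^{(t)}\le\sum_k\alpha_k^{(t)}\mathcal R_k^{(t-1)}+\xi .$$
*Then for all $t\le T$,*
$$\sum_k\beta_k\int_r^{\mathcal R_k^{(t)}}\tau(x)\,dx\le \xi\,\tau(r)\,t(t+1).$$

The proof is in Section A.1 and uses no convexity of the loss. For zero-one loss, linear retention, and $\xi=0$, it says that the geometric mean $\prod_k(\mathcal R_k^{(t)})^{\beta_k}$ never exceeds the initial average risk.

Define the *amplified disparity* $A(\rho)$ by
$$\beta\int_\rho^{\rho+A(\rho)}\tau(x)\,dx=\int_\rho^{\rho+\epsilon}\tau(x)\,dx, \tag{1}$$
with $A(\rho)=\infty$ if the right side diverges. Since $\tau$ is nonincreasing, $A(\rho)$ is at least the single-round bound $\epsilon/\beta$.

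**Corollary 1.** *On every $(\epsilon,\beta)$-population, the population version of $\mathrm{ERM}_\rho$ satisfies*
$$\rho\le\mathcal R_k^{(t)}\le\rho+A(\rho)\qquad\text{for all }k\text{ and }t .$$
*If $\Theta$ is finite, then with probability $1-p$ the sample version satisfies this for all $t\le T$, with the upper bound increased by*
$$O\!\left(\frac{\Lambda\tau(\epsilon)(T+1)^2}{\beta}\sqrt{\frac{\log(2|\Theta|(T+1)/p)}{B}}\right).$$

See Section A.2 for the proof.

## 4. Leveling down

We now show that $A(\rho)$ cannot be improved by any retraining rule. We then evaluate it, and finally remove the restriction on memory.

### 4.1. A lower bound over all retraining rules

The hard task is a form of autocomplete. In each of $n$ contexts there are $L$ candidate words, and the screen has room for $L-1$ of them.

Formally, the task $\mathcal T(n,L,\Lambda)$ has queries $(c,i)\in[n]\times[L]$, models $\theta\in[L]^n$, and loss $\Lambda\mathbf 1\{\theta_c=i\}$. It has two further queries: $z_\circ$, on which every model has loss $0$, and $z_\bullet$, on which every model has loss $\Lambda$.

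**Proposition 2.** *Suppose that $\rho=0$ or that $\nu$ is convex, and let $A'<A(\rho)$. There are constants $J,L,T,C,\Lambda_0$, depending only on $(\epsilon,\beta,\rho,\nu,A')$, with the following property. For all $d\ge1$, $\Lambda\ge\Lambda_0$ and $B\ge C$, there is a random two-group $(\epsilon,\beta)$-population for $\mathcal T(Jd,L,\Lambda)$ such that every $m$-bit learner that levels down by at most $\rho$ has*
$$\Pr\left[\mathcal R_2^{(t)}-\mathcal R_1^{(t)}>A'\text{ for some }t\le T\right]\ge1-C\,2^mB^2e^{-d/C}.$$

We prove this in Section A.3. The population is drawn once, before the first round, and does not depend on the learner.

In each context one word belongs to the majority and the others to the minority. The fair model omits the majority word. As the majority grows, its word becomes as frequent as many minority words and can no longer be recognized. Whichever word the learner then omits is almost surely a minority word. This shrinks the minority further and hides the next batch of contexts.

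Take $B=d^2$, $m=o(d)$, and $d\to\infty$. The error terms in Corollary 1 and Proposition 2 then both vanish, so the bounds match.

**Corollary 2 (Optimality of ERM).** *In this limit, under the assumptions of Proposition 2, the smallest between-group disparity that can be guaranteed over all tasks and horizons while leveling down by at most $\rho$ is exactly $A(\rho)$. It is attained by $\mathrm{ERM}_\rho$. Without leveling down, the smallest guarantee on the worst group's risk is exactly $A(0)$, and ERM attains it. This value is finite if and only if $\int_0^\epsilon\tau<\infty$.*

The integral diverges for both $(1-x)_+$ and $e^{-x}$. For these retention functions, DRO has no finite guarantee in terms of $\epsilon$ and $\beta$, for any divergence or radius.

### 4.2. Interpreting the tradeoff

**Corollary 3.** *If $\nu$ is convex and $\rho>0$, then*
$$\rho+A(\rho)\le\rho\,(1+\epsilon/\rho)^{1/\beta}. \tag{2}$$
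*Equality holds for $\nu(x)=(1-x)_+$ when the right side is at most $1$. In particular, the population version of $\mathrm{ERM}_\rho$ with $\rho=\epsilon/\beta$ keeps every group's risk below $e\epsilon/\beta$ in every round.*

This rule needs no knowledge of $\nu$, $K$, or the arrival rates beyond the bound $\beta$. Proposition 2 uses a large maximal loss $\Lambda$, but only to make errors rare. The same tradeoff holds for zero-one loss.

**Corollary 4 (Zero-one loss).** *Let $\nu(x)=(1-x)_+$. Fix $\bar\rho\ge0$ and $\bar A<\bar\rho\,[(1+1/\bar\rho)^{1/\beta}-1]$, where any finite $\bar A$ is allowed if $\bar\rho=0$. For all sufficiently small $\epsilon$, the conclusion of Proposition 2 holds with $\Lambda=1$, $\rho=\bar\rho\epsilon$, and $A'=\bar A\epsilon$.*

Both corollaries are proved in Section A.4.

**Autocomplete:** For the opening example, with $\beta=0.1$ and $\epsilon\to0$, the values are as follows.

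| Refusal rate $\rho$ | $0$ | $\epsilon$ | $2\epsilon$ | $5\epsilon$ | $10\epsilon$ |
|---|---|---|---|---|---|
| Optimal disparity, in units of $\epsilon$ | $\infty$ | 1023 | 113.3 | 26.0 | 15.9 |
| Risk bound for $\mathrm{ERM}_\rho$, in units of $\epsilon$ | $\infty$ | 1024 | 115.3 | 31.0 | 25.9 |

**Background churn:** Suppose users also leave at a rate $c_0$ unrelated to accuracy, so that $\nu(x)=(1-c_0-x)_+$. Then (1) gives $A(0)=c_0[(1+\epsilon/c_0)^{1/\beta}-1]$, as long as this is at most $1-c_0$. Background churn therefore does the same work as refusal. If $c_0\ge\epsilon/\beta$, feedback costs ERM only a constant factor. If $c_0=\epsilon$, it costs a factor exponential in $1/\beta$.

### 4.3. Memory and drifting groups

The memory restriction in Proposition 2 is necessary. With $O(d)$ bits, a learner can store its first model and never retrain. Services retrain because their data changes, so we now allow the distributions $P_k$ to change between rounds, possibly in response to the past. We require only that each round have an $(\epsilon,\beta)$-population, with the same arrival rates.

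**Proposition 3.** *Let $\nu(x)=(1-x)_+$ and $s=\sqrt{1-\beta}$, and suppose that*
$$\mathcal R^\star:=\frac{1+s}{1-s}\,\epsilon=\left(1+\sqrt{1-\beta}\right)^2\frac\epsilon\beta\le1 .$$

1. *Under any drift, the population version of $\mathrm{ERM}_\rho$ with $\rho=\epsilon s/(1-s)$ has $\mathcal R_k^{(t)}\le\mathcal R^\star$ for all $k$ and $t$.*
2. *For every $\mathcal R'<\mathcal R^\star$ and $p>0$, there are a task, a horizon $T$, and a drifting two-group population on which every learner has $\max_{t\le T}\mathcal R_2^{(t)}>\mathcal R'$ with probability at least $1-p$. The learner may have unlimited memory, refuse arbitrarily, and observe $\sum_k\lambda_k^{(t)}P_k$ exactly.*
3. *For learners that do not level down, part 2 holds for every finite $\mathcal R'$.*

See Section A.5 for the proof. With refusals, feedback and drift together cost a factor of exactly $(1+\sqrt{1-\beta})^2<4$ over the single-round bound. Without them the cost is unbounded.

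## 5. Discussion

We determined the worst-case disparity amplification of blind retraining. In the worst case, changing the training objective does not reduce it, while limiting how well anyone is served does.

These are worst-case results, and we ran no experiments. On the hard populations, the difficult queries of different groups look alike. DRO can still help where high loss reliably marks a minority, as in the experiments of Hashimoto et al. (2018). Refusals also harm real users, so our results can equally be read as a measure of what it costs to go without demographic information.

Two questions remain open. First, for fixed groups we found the exact optimal disparity at each $\rho$, but not the best constant in the risk bound $e\epsilon/\beta$ when refusals are unrestricted. Second, our lower bound uses lists of suggestions, and we do not know whether the same tradeoff is tight for binary classification or least squares.

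## A. Appendix

Throughout, $w_k^{(t)}=\lambda_k^{(t)}/b_k$, so that
$$w_k^{(0)}=1,\qquad w_k^{(t+1)}=\nu(\mathcal R_k^{(t)})\,w_k^{(t)}+1,\qquad 1\le w_k^{(t)}\le t+1 .$$
Summing geometric series shows that for $0<x\le y$,
$$\frac{\sum_{i=0}^t\nu(x)^i}{\sum_{i=0}^t\nu(y)^i}\le\frac{\tau(x)}{\tau(y)} . \tag{3}$$
We also use the inequality of Hoeffding (1963): an average of $d$ independent $[0,1]$-valued variables exceeds its mean by more than $u$ with probability at most $e^{-2du^2}$.

### A.1. Proof of Proposition 1

We compare each group with a reference group held at risk $r$. Let $W_0=1$ and $W_{t+1}=\nu(r)W_t+1$, so that $W_t$ increases to $\tau(r)$. Define
$$y_k^{(t)}=\frac{w_k^{(t)}}{W_t},\qquad D_t(x)=1+W_t\big(\nu(r)-\nu(x)\big),\qquad G_t(x)=\int_r^x\frac{du}{D_t(u)} .$$

The function $D_t$ is nondecreasing, with $D_t(r)=1$ and $D_t\le W_{t+1}$. As $t$ grows, $D_t(x)$ tends to $\tau(r)/\tau(x)$, from above if $x\le r$ and from below if $x\ge r$. Hence $D_t>0$ on $(0,\infty)$, the function $G_t$ is concave, and
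$$x-r\ \ge\ G_t(x)\ \ge\ G_{t+1}(x)\ \ge\ \frac1{\tau(r)}\int_r^x\tau . \tag{4}$$
Substituting in the dynamics gives
$$y_k^{(t+1)}=y_k^{(t)}+\frac{1-y_k^{(t)}D_t(\mathcal R_k^{(t)})}{W_{t+1}} . \tag{5}$$

For $y>0$ and $R\in[0,\Lambda]$, define
$$f_t(y,R)=\sup_{0<x\le\Lambda}\{G_t(x)+y(R-x)\},\qquad V_t=\sum_k\beta_kf_t(y_k^{(t)},\mathcal R_k^{(t)}).$$
The function $f_t$ is finite and convex in $y$. Letting $x\to R$ shows that $f_t(y,R)\ge G_t(R)$. By (4), $f_{t+1}\le f_t$ and $f_0(1,R)\le R-r$. In particular $V_0\le0$.

*The user update does not increase $f_t$.* Fix $k$ and write $R=\mathcal R_k^{(t)}$.

If $D_t(R)>0$, put $y^*=1/D_t(R)=G_t'(R)$. Concavity gives $f_t(y^*,R)\le G_t(R)$, so $y^*$ minimizes $f_t(\cdot,R)$. By (5) and $D_t\le W_{t+1}$, the point $y_k^{(t+1)}$ lies between $y_k^{(t)}$ and $y^*$. Convexity then gives
$$f_t(y_k^{(t+1)},R)\le f_t(y_k^{(t)},R).$$
If $D_t(R)=0$, then $R=0$. Now $f_t(\cdot,0)$ is nonincreasing and $y_k$ increases, so the same inequality holds.

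*The model update increases the potential only through $\xi$.* The difference $f_t(y,R)-yR$ does not depend on $R$. Therefore
$$V_{t+1}\le V_t+\sum_k\beta_ky_k^{(t+1)}\big(\mathcal R_k^{(t+1)}-\mathcal R_k^{(t)}\big).$$
The weights $\beta_ky_k^{(t+1)}$ are proportional to $\alpha_k^{(t+1)}$ and sum to at most $t+2$. So $V_{t+1}\le V_t+\xi(t+2)$, and $V_t\le\xi t(t+1)$.

Finally, $V_t\ge\sum_k\beta_kG_t(\mathcal R_k^{(t)})$, and (4) completes the proof. $\square$

### A.2. Proof of Corollary 1

Refusal maps a model's risk $R$ to $\rho+(1-\rho/\Lambda)R$. This map is affine and nondecreasing, and its values are at least $\rho$. The population version of $\mathrm{ERM}_\rho$ thus satisfies Proposition 1 with $r=\rho+\epsilon$ and $\xi=0$. When $A(\rho)$ is finite, rearranging gives
$$\sum_k\beta_k\int_\rho^{\mathcal R_k^{(t)}}\tau\le\int_\rho^{\rho+\epsilon}\tau .$$
Each term is nonnegative and $\beta_k\ge\beta$, so (1) gives the claim.

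For the sample version, condition on the past in each round. The sample size is at least $B/2$ except with probability $e^{-B/8}$. Hoeffding's inequality and a union bound show that, with probability $1-p$, all $T+1$ models are within
$$\xi=O\Big(\Lambda\sqrt{\log(2|\Theta|(T+1)/p)/B}\Big)$$
of the smallest current population risk. Apply Proposition 1 with $r=\rho+\epsilon+\xi$. The right side of the first display grows by at most $\xi\tau(\epsilon)(T+1)^2$. Since $\tau\ge1$, the risk bound grows by at most this amount divided by $\beta$. $\square$

### A.3. Proof of Proposition 2

Let $b_1=(1-\beta)B$, $b_2=\beta B$, and $\kappa=(1-\beta)/\beta$. Write
$$U(x,y)=\kappa\,\frac{\tau(\rho+x)}{\tau(\rho+y)},$$
which is the long-run value of $\lambda_1/\lambda_2$ at risks $\rho+x$ and $\rho+y$. We may assume that $A'\ge\epsilon$.

**Step 1: a path from fair to unfair.** By (1) and $A'<A(\rho)$, there are $\delta\in(0,\epsilon/2)$ and $\sigma\in(0,1)$ with
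$$\int_\epsilon^{A'+\delta}\tau(\rho+u)\,du<\sigma\kappa\int_\delta^{\epsilon-\delta}\tau(\rho+u)\,du .$$
For $x\in[\delta,\epsilon-\delta]$, define $y(x)$ by
$$\int_\epsilon^{y(x)}\tau(\rho+u)\,du=\sigma\kappa\int_x^{\epsilon-\delta}\tau(\rho+u)\,du .$$
Then $y(\epsilon-\delta)=\epsilon$, $y(\delta)>A'+\delta$, and $-y'(x)=\sigma U(x,y(x))$.

Take a partition $\epsilon-\delta=x_0>\dots>x_J=\delta$, and put
$$y_j=y(x_j),\qquad a_j=x_{j-1}-x_j,\qquad u_j=(y_j-y_{j-1})/a_j>0 .$$
Since $\sigma<1$, the mean value theorem and uniform continuity give $u_j<U(x_{j-1},y_{j-1})$ for all $j$ once the partition is fine enough. Fix $\xi\in(0,\delta/2)$ so small that
$$u_j<U(x_{j-1}+\xi,\ y_{j-1}-\xi)\ \text{ for all }j,\qquad y_J-x_J-2\xi>A' . \tag{6}$$

**Step 2: the population.** Let $M=\rho+\epsilon+A'$ and $\bar u=\max\{\kappa\tau(\delta)/\tau(M),u_1,\dots,u_J\}$. Choose $\gamma,\eta\in(0,1/2)$ with
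$$\chi:=(1-\gamma)e^{-2\eta}\ge1-\frac{\xi}{2y_J},\qquad \frac{2\gamma M}{\min_ju_j}\le\xi . \tag{7}$$
Note that $\chi\ge1/2$. Let $I_j=[\log u_j-2\eta,\ \log\bar u+\eta]$. Choose $L$ so large that for each $j$,
$$\Pr\big[1+\mathrm{Bin}(L-1,\eta/|I_j|)<4/\gamma\big]\le\gamma/4 . \tag{8}$$

Split the contexts into $J$ levels of $d$ contexts each. For a context $c$ of level $j$, make the following choices, all independent.

- Draw a majority word $\omega_c$ uniformly from $[L]$.
- Set $P_1(c,\omega_c)=a_je^{X_c}/(\Lambda d)$, with $X_c$ uniform on $[-\eta,0]$.
- For each $i\ne\omega_c$, set $P_2(c,i)=a_je^{Y_{c,i}}/(\Lambda d)$, with $Y_{c,i}$ uniform on $I_j$.

Neither group uses the other's words. Set $P_1(z_\bullet)=\delta/\Lambda$ and $P_2(z_\bullet)=\epsilon/\Lambda$, and put the remaining mass on $z_\circ$. In each group, the mass outside $z_\circ$ is at most $\mu=\epsilon(1+2L\bar u)/\Lambda$. Choose $\Lambda_0$ so that $\mu\le1$ and $\mu\rho\le\xi/2$.

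The model $\theta=\omega$ has risks at most $\epsilon-\delta$ and $\epsilon$, so this is always an $(\epsilon,\beta)$-population. For a service $g$, define
$$S_j=\frac1{\Lambda d}\sum_{c\text{ in level }j}\ \sum_{i=1}^L g(c,i),\qquad h_j=\frac1{\Lambda d}\sum_{c\text{ in level }j}g(c,\omega_c).$$
Every service has $S_j\ge1$ and $h_j\le1$.

**Step 3: the learner cannot find the majority words.** Let $T$ be the constant fixed in Step 5. We claim that, except with probability $C2^mB^2e^{-d/C}$,
$$h_j\le\gamma S_j\quad\text{in every round }t\le T\text{ and level }j\text{ with }u_j\le\lambda_1^{(t)}/\lambda_2^{(t)}\le\bar u . \tag{9}$$

First fix $t$, $j$, a memory state, and positive integers $n_1,n_2$ such that
$$s:=\log(n_1/n_2)\in[\log u_j-\eta,\ \log\bar u+\eta].$$
Give the learner a Poisson sample with intensity $n_1P_1+n_2P_2$.

In a context $c$ of level $j$, word $i$ has intensity $n_2a_je^{V_i}/(\Lambda d)$. Here $V_{\omega_c}$ is uniform on $[s-\eta,s]\subseteq I_j$, and the other $V_i$ are uniform on $I_j$. The joint density of $(\omega_c,V)$ on $[L]\times I_j^L$ is thus a constant times $\mathbf 1\{V_{\omega_c}\in[s-\eta,s]\}$. The intensities of $z_\circ$ and $z_\bullet$ are determined by those of the words.

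Given all intensities, the $\omega_c$ of level $j$ are therefore independent. Each is uniform over the $N_c$ words with $V_i\in[s-\eta,s]$. Conditioning also on the service does not change this, because the sample depends on the population only through the intensities.

The counts $N_c$ are independent, with the law appearing in (8). By Hoeffding's inequality, at most a $\gamma/2$ fraction of them are below $4/\gamma$, except with probability $e^{-\gamma^2d/8}$. In that case, given the intensities and the service, $h_j$ is an average of $d$ independent $[0,1]$-valued variables with mean at most $\gamma S_j/4+\gamma/2$. A second application gives
$$h_j\le\gamma S_j/4+3\gamma/4\le\gamma S_j,$$
except with probability $e^{-\gamma^2d/8}$.

In the actual process, the memory and $\lambda^{(t)}$ depend on the population. To handle this, condition on the population and the history before round $t$, and let $n_k=\lceil\lambda_k^{(t)}\rceil\le B(T+2)$. For $B\ge1/(\beta\eta)$, rounding changes the log ratio by at most $\eta$. Rounding also raises every intensity, by a total of at most $2$. So the likelihood ratio of the actual sample with respect to the rounded one is at most $e^2$.

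The conditional failure probability is hence at most $e^2$ times the sum of the failure probabilities over all memory states and all admissible pairs $(n_1,n_2)$. This sum does not depend on the history. Averaging over the population and summing over $t$ and $j$ bounds the probability that (9) fails by
$$2e^2J(T+2)^3\,2^mB^2e^{-\gamma^2d/8}.$$

**Step 4: bounds on the risks.** Assume (9), and suppose for a contradiction that $\mathcal R_2^{(t)}-\mathcal R_1^{(t)}\le A'$ for all $t\le T$. Write $\rho_t=g^{(t)}(z_\circ)\le\rho$.

We always have $\delta\le\mathcal R_1^{(t)}\le\rho+\epsilon$, so $\mathcal R_2^{(t)}\le M$. By (3), $\lambda_1^{(t)}/\lambda_2^{(t)}\le\bar u$ for all $t\le T$.

Let $0\le j\le J$, and consider a round in which $\lambda_1/\lambda_2\ge u_i$ for all $1\le i\le j$. By (9),
$$\mathcal R_2\ge(1-\mu)\rho_t+\epsilon+\chi\sum_{i\le j}a_iu_iS_i,\qquad \mathcal R_1\le\rho_t+x_j+\gamma\sum_{i\le j}a_iS_i .$$
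The first inequality and $\mathcal R_2\le M$ give $\sum_{i\le j}a_iS_i\le2M/\min_iu_i$. Also $S_i\ge1$ and $\sum_{i\le j}a_iu_i=y_j-\epsilon$. Together with (7), these yield
$$\mathcal R_1^{(t)}\le\rho_t+x_j+\xi,\qquad\mathcal R_2^{(t)}\ge\rho_t+y_j-\xi . \tag{10}$$

**Step 5: the population follows the path.** We construct deterministic times $0=t_0\le\dots\le t_J=:T$ such that $\lambda_1^{(t)}/\lambda_2^{(t)}\ge u_j$ for all $j\ge1$ and $t\in[t_j,T]$. These times depend only on $\nu$ and the constants of Step 1.

Suppose $t_0,\dots,t_j$ have been constructed, with $j<J$. Then (10) holds from $t_j$ on. Put $x=x_j+\xi$, $y=y_j-\xi$, and $q=u_{j+1}/\kappa$, and note that $x<y$. Start $v_k=w_k$ at time $t_j$, and let
$$v_1^{(t+1)}=\nu(\rho_t+x)v_1^{(t)}+1,\qquad v_2^{(t+1)}=\nu(\rho_t+y)v_2^{(t)}+1 .$$
By (10), $w_1\ge v_1$ and $w_2\le v_2$. It suffices to make $E_t=v_1^{(t)}-qv_2^{(t)}$ nonnegative. We have $E_{t+1}=\nu(\rho_t+x)E_t+F_t$, where
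$$F_t=q\big[\nu(\rho_t+x)-\nu(\rho_t+y)\big]v_2^{(t)}+1-q .$$

Because $\rho=0$ or $\nu$ is convex, the bracket is at least $\nu(\rho+x)-\nu(\rho+y)\ge0$. Moreover
$$v_2^{(t)}\ge\tau(\rho+y)\big(1-\nu(\rho+y)^{t-t_j+1}\big).$$
So $F_t$ is bounded below by a deterministic sequence with limit
$$2\zeta:=1-q\,\tau(\rho+y)/\tau(\rho+x),$$
and $\zeta>0$ by (6).

From some deterministic time $t'\ge t_j$ on, we thus have $E_{t+1}\ge\min\{E_t,0\}+\zeta$. Since $E_{t'}\ge-q(t'+1)$, we may take $t_{j+1}=t'+\lceil q(t'+1)/\zeta\rceil$.

At time $T$, (10) holds with $j=J$. By (6), $\mathcal R_2^{(T)}-\mathcal R_1^{(T)}>A'$, which is the desired contradiction. $\square$

### A.4. Proofs of Corollaries 3 and 4

*Corollary 3.* If $\nu$ is convex, then $1-\nu$ is concave and nonnegative, so $x\tau(x)$ is nondecreasing. With $r=\rho+\epsilon$, equation (1) gives
$$\beta\,r\tau(r)\log\frac{\rho+A(\rho)}r\ \le\ \beta\int_r^{\rho+A(\rho)}\tau\ =\ (1-\beta)\int_\rho^r\tau\ \le\ (1-\beta)\,r\tau(r)\log\frac r\rho .$$
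This rearranges to (2), with equality when $\tau(x)=1/x$ on the range of integration. The last claim follows from Corollary 1 and $(1+\beta)^{1/\beta}<e$. $\square$

*Corollary 4.* Measure losses in units of $\epsilon$. The parameters $(\epsilon,\rho,A',\Lambda)$ become $(1,\bar\rho,\bar A,1/\epsilon)$, and the lifetime becomes $1/(\epsilon x)$ for $x\le1/\epsilon$.

Steps 1 and 2 of Section A.3 use $\tau$ only on a bounded interval, and they are unchanged when $\tau$ is multiplied by a constant. Carry them out once with $\tau(x)=1/x$. The resulting constants, including $\Lambda_0$, are valid for all small $\epsilon$, and eventually $1/\epsilon\ge\Lambda_0$. Steps 3 to 5 then apply as written, with $T$ and $C$ depending on $\epsilon$. $\square$

### A.5. Proof of Proposition 3

Rescale the counts so that $B=1$, and let $N^{(t)}=\sum_k\lambda_k^{(t)}$.

**Part 1.** The average risk is at most $\rho+\epsilon\le1$ in each round, so
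$$N^{(t+1)}\ge(1-\rho-\epsilon)N^{(t)}+1 .$$
The groups other than $k$ have total arrival rate at most $s^2$ and retention at most $1-\rho$. By (3),
$$1-\alpha_k^{(t)}\le s^2\,\frac{\rho+\epsilon}\rho=s .$$
The fitted model has average risk at most $\epsilon$. Hence $\mathcal R_k^{(t)}\le\rho+\epsilon/(1-s)=\mathcal R^\star$.

**The drifting population.** We choose $\gamma\in(0,1/2)$, $T$, $L$, and $\Lambda$ in that order, and use the task $\mathcal T(1,L,\Lambda)$. In each round, draw a fresh uniform word $\omega$, and let $u=\lambda_1/\lambda_2\le(T+1)/\beta$. Set
$$P_1(1,\omega)=P_2(z_\bullet)=\frac\epsilon\Lambda,\qquad P_2(1,i)=\frac{u\epsilon}\Lambda\quad(i\ne\omega),$$
with the remaining mass on $z_\circ$. The model that omits $\omega$ has risk $\epsilon$ on both groups. Take $\Lambda$ so large that the mass $\mu$ outside $z_\circ$ is at most $\gamma\epsilon/2$ in each group.

All $L$ words have the same pooled intensity, so the service $g$ is independent of $\omega$. Let $S=\sum_ig(1,i)/\Lambda\ge1$, $h=g(1,\omega)/\Lambda$, and $\rho_t=g(z_\circ)$. By Markov's inequality, $h\le\gamma S$ in all rounds, except with probability $(T+1)/(\gamma L)$. Take $L$ so that this is at most $p$, and work on the good event. There,
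$$\mathcal R_1\le\rho_t+\epsilon\gamma S,\qquad\mathcal R_2\ge(1-\mu)\rho_t+\epsilon+u\epsilon(1-\gamma)S . \tag{11}$$

Suppose that $\mathcal R_2^{(t)}\le\mathcal R'$ for all $t\le T$, where we may assume $\mathcal R'>0$. In part 2 this forces $\rho_t\le2$, and in part 3 we have $\rho_t=0$. Either way $\mu\rho_t\le\gamma\epsilon$.

Write $\alpha$ for the majority's share, so that $(1-\alpha)u=\alpha$. Whenever $\alpha\ge1/2$, (11) gives
$$(1-\alpha)(\mathcal R_2-\mathcal R_1)\ \ge\ \epsilon\big[1-\alpha-\gamma+(\alpha-\gamma)S\big]\ \ge\ (1-2\gamma)\epsilon=:\epsilon' . \tag{12}$$
By induction, $\mathcal R_2\ge\mathcal R_1$ and $\alpha\ge1-\beta\ge1/2$ in every round.

**Part 2.** Both risks are below $1$, so retention is linear. Using (12),
$$\begin{aligned}N^{(t+1)}\big(\alpha^{(t+1)}-\alpha\big)&=\lambda_1(1-\alpha)(\mathcal R_2-\mathcal R_1)+s^2-\alpha\\&\ge\frac\alpha{1-\alpha}\Big[\epsilon'\lambda_2-\Big(1+s^2-\alpha-\frac{s^2}\alpha\Big)\Big]\\&\ge\frac\alpha{1-\alpha}\big[\epsilon'\lambda_2-(1-s)^2\big].\end{aligned}$$

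We have $\lambda_2^{(t)}\ge\beta\,(1-(1-\mathcal R')^{t+1})/\mathcal R'$ and $\epsilon\beta/\mathcal R^\star=(1-s)^2$. Choose $\gamma$ so small that $\epsilon'\beta/\mathcal R'>(1-s)^2$. After a deterministic time, the last bracket is at least some $\zeta>0$.

Since $N^{(t+1)}\le t+2$, the share $\alpha$ then grows by at least $\zeta/(t+2)$ in round $t$. For $T$ large enough this contradicts $\alpha\le1$.

**Part 3.** Here $\rho_t=0$ and $u,S\ge1$. From (11) and $\mathcal R_2\le\mathcal R'$ we get
$$u\le2\mathcal R'/\epsilon,\qquad\mathcal R_1\le2\gamma\mathcal R',\qquad\mathcal R_2\ge\epsilon .$$
The third bound gives $\lambda_2\le\beta/\epsilon$, and then the first gives $\lambda_1\le2\beta\mathcal R'/\epsilon^2$. The second gives
$$\lambda_1^{(T)}\ge(1-\beta)\sum_{i=0}^T(1-2\gamma\mathcal R')_+^i .$$
These two bounds on $\lambda_1$ are incompatible for small $\gamma$ and large $T$. $\square$
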